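# The Length of Optimal Mountain-Pass Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how long a path must be in order to reach the mountain-pass level of a semilinear elliptic energy whose nonlinearity has Lipschitz constant $\Lambda$. For a scalar equation on any bounded open set in $\mathbb{R}^d$, the level in the order interval between two solutions $u_a\le u_b$ is attained by an increasing minimum energy path of length at most $C_d\Lambda^{(d+2)/4}\|u_b-u_a\|_1$. This bound is sharp up to the constant. Subcritical Ambrosetti–Rabinowitz problems also have monotone optimal paths of finite length. For unordered endpoints and suitably normalized scalar problems, accuracy $\varepsilon$ is achieved with length and number of breakpoints polynomial in $\Lambda/\varepsilon$. For systems of two equations, both quantities can be exponential in $\Lambda^{1/2}$. We also derive a mesh-independent error bound for global solutions of the elastic string problem between ordered global minimizers.

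## 1 Introduction

The mountain-pass level of a functional $f$ between two points $u_a$ and $u_b$ is

$$\gamma=\inf_{p\in\Gamma}\ \max\{f[p(t)]:t\in[0,1]\},\tag{1.1}$$

where $\Gamma$ is a class of paths from $u_a$ to $u_b$. We call the inner maximum the height of $p$, and we call $p$ optimal if its height is $\gamma$. The theorem of Ambrosetti and Rabinowitz [1] gives a critical point at this level but says nothing about the paths. An optimal path may fail to exist, even for a smooth function of two variables, and nearly optimal paths may be very long.

Length matters for any method that stores a path. Examples are the algorithm of Choi and McKenna [7], the string method of E, Ren, and Vanden-Eijnden [11], and the elastic string algorithm of Moré and Munson [16]. The last of these minimizes the largest value of $f$ at the $m$ breakpoints of a piecewise linear path of length at most $L$. Moré and Munson point out that a suitable $L$ is not known in advance, and that their limiting value need not be $\gamma$. Their experiments use $L=2\|u_b-u_a\|$ and test the hypothesis that a modest $m$ is enough.

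We settle how large $L$ must be, and bound $m$, for functionals of the type considered in [7, 16],

$$f(u)=\int_{\mathcal D}\Big(\tfrac12|\nabla u(s)|^2-h[s,u(s)]\Big)ds,\qquad h(s,t)=\int_0^t g(s,r)\,dr,\tag{1.2}$$

when the endpoints are ordered solutions and $g$ has Lipschitz constant $\Lambda$ in its second argument. Among the paths that stay between the endpoints there is an optimal one that is increasing, consists of solutions and connecting orbits of the gradient flow, and has length at most

$$L_*=C_d\,\Lambda^{(d+2)/4}\,\|u_b-u_a\|_1\tag{1.3}$$

in the energy norm. The constant depends only on the dimension. No analyticity, nondegeneracy, or boundary regularity is needed, and there may be infinitely many intermediate solutions.

We also show that scalar equations and systems behave very differently. For bounded paths and normalized data, a scalar problem has nearly optimal paths with polynomially many breakpoints between any two endpoints. A system of two ordinary differential equations can require exponentially many.

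Monotone rearrangement of paths has a history in other fields. Our Lemma 2.1 is the uncrossing argument that Bienstock and Seymour [3] introduced for graph searching. Chambers and Liokumovich [5] constructed nested, nearly optimal sweepouts for the area functional, Chodosh, Liokumovich, and Spolaor [6] obtained optimal ones, and Dey [10] adapted the construction of [5] to the Allen–Cahn energy. Kolton, Rosso, Giamarchi, and Krauth [13] used a related property of elastic lines in random media. Ordered invariant arcs, with no requirement of optimal height, appear in the work of Dancer and Hess [9] and in the theory of ghost circles [17].

Our contributions are the length and breakpoint bounds, the existence of a path that is both optimal and invariant, and the lower bound for systems. For comparison, the general length estimates available for polynomials, such as those of D'Acunto and Kurdyka [8], grow exponentially with the number of variables and thus give nothing under mesh refinement. The bisection method of Barutello and Terracini [2] and the level set methods of Lewis and Pang [14] locate critical points without bounding the length of an optimal path.

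Section 2 contains the results on monotone paths. Section 3 proves (1.3) and shows that it is sharp. Section 4 treats subcritical superlinear problems, where $g$ is only locally Lipschitz and the final point is free. Section 5 proves the polynomial bound for arbitrary endpoints.

Section 6 gives the error bound for the elastic string algorithm, and Section 7 gives the lower bound for systems. Our results concern the size of the optimization problem that has to be solved. We do not claim that its global minimizer can be found in polynomial time.

## 2 Mathematics of Monotone Paths

Let $\mathcal D\subset\mathbb{R}^d$ be bounded and open, and let $X=H_0^1(\mathcal D)$. Except in Section 4, we assume that $g$ is measurable in $s$ and that

$$g(\cdot,0)\in L^2(\mathcal D),\qquad |g(s,t)-g(s,r)|\le\Lambda|t-r|\tag{2.1}$$

for some $\Lambda>0$. A solution is a critical point of (1.2), that is, a weak solution of $-\Delta u=g(s,u)$. A path is a continuous map from $[0,1]$ into $X$, and length is measured in the norm

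$$\|u\|^2=\|\nabla u\|_2^2+\Lambda\|u\|_2^2 .$$

Inequalities between functions hold almost everywhere, and "increasing" is meant in the weak sense. The pointwise maximum and minimum are denoted by $u\vee v$ and $u\wedge v$. Both operations are continuous on $X$.

We need three properties of $f$. First, the integrand is local, so

$$f(u\vee v)+f(u\wedge v)=f(u)+f(v).\tag{2.2}$$

A function that satisfies (2.2) with $\le$ in place of equality is called submodular. Second, $f+\frac{\Lambda}{2}\|\cdot\|_2^2$ is convex, so

$$f((1-\theta)u+\theta v)\le\max\{f(u),f(v)\}+\tfrac{\Lambda}{8}\|u-v\|_2^2,\qquad 0\le\theta\le1.\tag{2.3}$$

Third, for $U\in L^2$ and $c\in\mathbb{R}$ the set

$$\{u\in X:\ |u|\le U,\ f(u)\le c\}\tag{2.4}$$

is bounded in $X$. By the Rellich theorem and weak lower semicontinuity, it is compact in $L^2$. The $L^1$ and $L^2$ topologies therefore agree on it.

A $\delta$-chain is a finite sequence $x_0,\dots,x_m$ with $\|x_k-x_{k-1}\|_2\le\delta$ for all $k$. Its height with respect to a function $F$ is $\max_kF(x_k)$. The proof of the following result is that of [3].

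**Lemma 2.1** *Let $F$ be submodular on a sublattice of $L^2(\mathcal D)$, and let $x_0,\dots,x_m$ be a $\delta$-chain with $x_0\le x_k$ for all $k$. The lattice generated by the $x_k$ contains an increasing $\delta$-chain $y_0,\dots,y_m$ such that*

$$y_0=x_0,\qquad y_m\ge x_m,\qquad F(y_k)\le F(x_k),\quad 0\le k\le m.\tag{2.5}$$

**Proof.** The generated lattice is distributive and hence finite, and $x_0$ is its least element. Call a sequence in this lattice admissible if it satisfies (2.5) and

$$\|(y_k-y_{k-1})^+\|_2\le\delta,\qquad 1\le k\le m.$$

The given chain is admissible. Choose an admissible sequence that minimizes $\sum F(y_k)$ and, subject to this, minimizes $\sum\int y_k$.

Fix $k\ge1$. Replacing $y_k$ by $y_{k-1}\vee y_k$ does not increase the positive part of any increment. Minimality thus implies $F(y_{k-1}\vee y_k)\ge F(y_k)$, and submodularity gives

$$F(y_{k-1}\wedge y_k)\le F(y_{k-1}).$$

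Replacing $y_{k-1}$ by $y_{k-1}\wedge y_k$ also does not increase the positive part of any increment, and it leaves $y_0$ unchanged. The new sequence is admissible, and its first sum is no larger. Minimality of the second sum now gives $y_{k-1}\le y_k$. ■

A monotone arc is the range of an increasing, continuous map from a compact interval into $L^1$. Since $\|v-u\|_1=\int v-\int u$ for $u\le v$, the mass $\int u$ parameterizes a monotone arc isometrically in $L^1$. After rescaling this parameter to $[0,1]$, the Arzelà–Ascoli theorem shows that the monotone arcs contained in a set of the form (2.4) are a compact family under uniform convergence. A monotone arc need not be continuous in $X$.

**Lemma 2.2** *Let $U\in L^2$, and let $p_j$ be paths that start at $u_0$, satisfy $u_0\le p_j(t)\le U$, and have heights converging to $c$. There is a monotone arc starting at $u_0$ on which $u\le U$ and $f(u)\le c$. Its upper end is the $L^2$ limit, along a subsequence, of points $b_j$ with*

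$$p_j(1)\le b_j\le U,\qquad f(b_j)\le f[p_j(1)].$$

**Proof.** Sample $p_j$ to obtain a $(1/j)$-chain and apply Lemma 2.1. Let $b_j$ be the last point of the increasing chain. Linear interpolation gives a monotone arc, and by (2.3) its height exceeds that of $p_j$ by at most $\Lambda/(8j^2)$. A subsequence of these arcs converges, and $f\le c$ on the limit by lower semicontinuity. ■

The same proof applies to any continuous submodular function on a box $[x_a,x_b]\subset\mathbb{R}^n$, with uniform continuity in place of (2.3). The level for paths in the box is thus attained by an increasing path, whose Euclidean length is at most $\|x_b-x_a\|_1$. This covers the discretizations $\frac12\langle x,Ax\rangle-\sum\alpha_ih(s_i,x_i)$ of [16] whenever $A$ has no positive off-diagonal entry.

For $u_a\le u_b$ we write $[u_a,u_b]$ for the order interval in $X$. Confining paths to this interval does not change (1.1) if

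$$f(u)\ge f(u_a)\ \text{ for } u\le u_a,\qquad f(u)\ge f(u_b)\ \text{ for } u\ge u_b.\tag{2.6}$$

Indeed, (2.2) then shows that $f((u\vee u_a)\wedge u_b)\le f(u)$ for all $u\in X$. Condition (2.6) holds, in particular, for global minimizers.

## 3 Length Analysis: Ordered Endpoints

The $L^1$ length of a monotone arc is the distance between its ends. We convert this into a bound in $X$ by using the semiflow $S_t$ of

$$\partial_tu=\Delta u+g(s,u)$$

with zero boundary values. Since $f$ is a convex functional minus a multiple of $\|\cdot\|_2^2$, the theory in [4] shows that $S_t$ is a continuous semiflow on $L^2$, and that for $u\in X$

$$f(S_tu)+\int_0^t\|\partial_rS_ru\|_2^2\,dr=f(u).$$

Thus $f(S_tu)<f(u)$ for $t>0$ unless $u$ is a solution, in which case $S_tu=u$. We use the notation

$$\tau=1/\Lambda,\qquad G(s,t)=g(s,t)+\Lambda t,\qquad H(s,t)=h(s,t)+\tfrac{\Lambda}{2}t^2,$$

and we usually suppress $s$. The function $G$ is increasing in $t$ with Lipschitz constant $2\Lambda$, and $H$ is convex in $t$.

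**Lemma 3.1** *The maps $S_t$ preserve order and satisfy $|S_tu-S_tv|\le e^{\Lambda t}e^{t\Delta}|u-v|$. Moreover,*

$$\|S_\tau u-S_\tau v\|\le C_d\Lambda^{(d+2)/4}\|u-v\|_1,\qquad \|S_\tau u-S_\tau v\|_\infty\le C_d\Lambda^{d/2}\|u-v\|_1 .$$

**Proof.** The first two assertions follow by Picard iteration in

$$S_tu=e^{t(\Delta-\Lambda)}u+\int_0^te^{(t-r)(\Delta-\Lambda)}G(S_ru)\,dr,$$

because the heat semigroup preserves positivity.

Set $w(t)=S_tu-S_tv$. The Dirichlet heat kernel of any open set is bounded by the Gaussian kernel. This gives the $L^\infty$ bound, and also

$$\|w(t)\|_2\le C_d\Lambda^{d/4}\|u-v\|_1,\qquad \tau/2\le t\le\tau.$$

The spectral theorem gives $\|\nabla e^{t\Delta}\phi\|_2\le t^{-1/2}\|\phi\|_2$. Hence Duhamel's formula yields

$$\|\nabla w(\tau)\|_2\le(\tau/2)^{-1/2}\|w(\tau/2)\|_2+\Lambda\int_{\tau/2}^\tau(\tau-r)^{-1/2}\|w(r)\|_2\,dr,$$

and the remaining bound follows. ■

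We call a path a minimum energy path if each of its points either is a solution or lies on an orbit of $S_t$ that is defined for all real $t$, is contained in the path, and connects two solutions.

**Theorem 3.2** *Assume* (2.1)*. Let $u_a\le u_b$ be distinct solutions, and define $\gamma$ by* (1.1) *with paths in $[u_a,u_b]$. There is an increasing minimum energy path from $u_a$ to $u_b$ with height $\gamma$ and length at most $L_*$. Every highest point of this path is a solution.*

**Proof.** Let $K=\{u\in[u_a,u_b]:f(u)\le\gamma\}$. For solutions $v\le w$ in $K$, let $\mathcal P(v,w)$ be the family of monotone arcs in $K$ from $v$ to $w$. This family is compact, and $S_t$ maps it into itself. Lemma 2.2 with $U=u_b$ shows that $\mathcal P(u_a,u_b)$ is not empty.

If $\mathcal A\in\mathcal P(u_a,u_b)$, then Lemma 3.1 shows that $S_\tau\mathcal A$ is a path in $X$ of length at most $L_*$. This path is increasing and optimal. It remains to find an arc that consists of solutions and connecting orbits, since such an arc satisfies $S_\tau\mathcal A=\mathcal A$.

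Let $Z(\mathcal A)$ be the closed set of solutions on $\mathcal A$, and order these sets by inclusion. The arcs that contain a given set form a closed subfamily of $\mathcal P(u_a,u_b)$. By compactness, every totally ordered collection of sets $Z(\mathcal A)$ has an upper bound. Zorn's lemma provides an arc $\mathcal A$ for which $Z(\mathcal A)$ is maximal.

Let $v\le w$ be the ends of a component of $\mathcal A\setminus Z(\mathcal A)$. Any arc of $\mathcal P(v,w)$ can be substituted for this part of $\mathcal A$. Maximality therefore implies that

$$\text{the only solutions on any arc of }\mathcal P(v,w)\text{ are }v\text{ and }w.\tag{3.1}$$

We show that one of these arcs is the closure of a single orbit. Set $\mu=\frac12\int(v+w)$.

We first find a connecting orbit that need not be monotone. The union $Y$ of the arcs in $\mathcal P(v,w)$ is compact in $L^1$ and satisfies $S_tY\subset Y$. For each integer $j\ge1$ there is $x_j\in Y$ such that $S_jx_j$ has mass $\mu$. A diagonal subsequence of the curves $t\mapsto S_{j+t}x_j$ converges to an orbit $z:\mathbb{R}\to Y$ for which $z(0)$ has mass $\mu$.

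This orbit lies in $S_\tau Y$, which is compact in $X$. Since $f$ is a strict Lyapunov function, the limit sets of $z$ as $t\to\pm\infty$ are connected sets of solutions. By (3.1), each is $\{v\}$ or $\{w\}$, and they differ because $f$ decreases strictly along $z$. We assume that $z$ runs from $v$ to $w$. The other case follows by reversing the order.

We now obtain a monotone orbit. Lemma 3.1 gives $\|z(t)-v\|_\infty\to0$ as $t\to-\infty$. Hence the lattice suprema

$$y_j=\sup\{z(r):r\le-j\}\in L^2$$

satisfy $v\le y_j\le w$ and $y_j\to v$. Since $S_ty_j\ge z(r+t)$ for all $r\le-j$, we have

$$y_j\le S_ty_j,\qquad z(t-j)\le S_ty_j\le w,\qquad t\ge0.$$

Thus $S_ty_j$ increases with $t$ and converges to $w$. The set $\{S_ty_j:t\ge\tau\}\cup\{w\}$ is a monotone arc on which $f\le f(S_\tau y_j)$. Since $S_\tau y_j\to v$ in $X$ and $f(v)\le\gamma$, a subsequence of these arcs converges to some $\mathcal B\in\mathcal P(v,w)$.

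For large $j$, choose $t_j$ so that $S_{t_j}y_j$ has mass $\mu$. Then $t_j\to\infty$ because $y_j\to v$. A diagonal subsequence of the curves $t\mapsto S_{t_j+t}y_j$ converges to an increasing orbit in $\mathcal B$ that is defined on $\mathbb{R}$ and has mass $\mu$ at $t=0$. Its limits are solutions on $\mathcal B$, so by (3.1) they are $v$ and $w$. The orbit assumes every intermediate mass, and thus its closure is $\mathcal B$.

Make this substitution in every component of $\mathcal A\setminus Z(\mathcal A)$. The result is a totally ordered subset of $K$ that contains exactly one point of each mass between $\int u_a$ and $\int u_b$. It is therefore a monotone arc, and it has the required form. Finally, $f$ is strictly monotone along each connecting orbit, so its maximum on the arc is attained only at solutions. ■

In the language of chemistry, Theorem 3.2 says that mass is a valid reaction coordinate: it increases strictly along an optimal minimum energy path. The next result shows that $L_*$ cannot be replaced by any fixed multiple of $\|u_b-u_a\|$.

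**Theorem 3.3** *For each $N\ge1$ there is a problem on $\mathcal D=(0,N)\times(0,1)^{d-1}$, with $\Lambda=(d+1)\pi^2$ and global minimizers $u_a\le u_b$, such that*

$$\|u_b-u_a\|_1\le2N,\qquad\|u_b-u_a\|\le C_dN^{1/2},$$

*and every path of height at most $\gamma+1$ has length at least $c_dN$, where $c_d>0$.*

**Proof.** Let $\phi$ be the first Dirichlet eigenfunction, with maximum $1$ and eigenvalue $\lambda\le d\pi^2$. Set $W(t)=\cos^2(\pi t/2)$ and

$$f(u)=\int_{\mathcal D}\Big(\tfrac12|\nabla u|^2-\tfrac\lambda2u^2+\phi^2W(u/\phi)\Big)ds.$$

Up to an additive constant, $f$ has the form (1.2), and (2.1) holds. We have $f\ge0$, with equality at $u_a=-\phi$ and $u_b=\phi$. The two bounds on $u_b-u_a$ are immediate.

For Lipschitz $v$, integration by parts gives $f(\phi v)=\int\phi^2(\frac12|\nabla v|^2+W(v))$. The functions $v=((r-s_1)\wedge1)\vee(-1)$, for $-1\le r\le N+1$, therefore show that $\gamma\le3$.

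Let $\chi$ be smooth, equal to $0$ for $t\le-\frac12$ and to $1$ for $t\ge\frac12$, with $0\le\chi'\le2$. The functional $M(u)=\int\phi^2\chi(u/\phi)$ is continuously differentiable on $L^2$. Since $W\ge\frac12$ on the support of $\chi'$,

$$\|\nabla M(u)\|_2^2=\int\phi^2\chi'(u/\phi)^2\le8f(u).$$

Also $M(u_b)-M(u_a)=2^{-d}N$. A path of height at most $4$ thus has $L^2$ length at least $2^{-d}N/\sqrt{32}$. ■

The length of a path and the quantity $L_*$ scale in the same way under dilations of $\mathcal D$. Hence (1.3) is sharp, up to $C_d$, for every $\Lambda$.

## 4 Length Analysis: Superlinear Problems

The variational problems solved in [16] have a minimizer at the origin and are unbounded below. In this section we replace (2.1) by

$$g(s,0)=0,\qquad|g(s,t)-g(s,r)|\le a(1+|t|^{\rho-1}+|r|^{\rho-1})|t-r|,\tag{4.1}$$

where $\rho>1$ and $(d-2)\rho<d+2$. We also assume that, for some $q>2$ and $t_0>0$,

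$$\limsup_{t\to0}\frac{g(s,t)}t\le0\ \text{ uniformly in }s,\qquad0<q\,h(s,t)\le t\,g(s,t)\ \text{ for }|t|\ge t_0.\tag{4.2}$$

The standard estimates [1] show that $f(u)\ge\frac14\|\nabla u\|_2^2$ on some ball $\|\nabla u\|_2\le r_0$, and that $f$ tends to $-\infty$ along every ray. Hence

$$B=\{u\in X:u\ne0,\ f(u)\le0\}$$

is closed and nonempty. Let $\gamma>0$ be the infimum of the heights of the paths from $0$ to $B$.

If $g(s,t)/|t|$ is increasing in $t$, it is well known that a ray is optimal. The following result does not require this condition.

**Theorem 4.1** *Assume* (4.1) *and* (4.2)*. There is a path from $0$ to $B$ that has height $\gamma$, has finite length, and is either increasing or decreasing.*

**Proof.** We modify a minimizing sequence of paths in three steps, none of which increases the height. We may assume that all heights are at most $\gamma+1$.

We first bound the paths in $X$. By (4.2),

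$$f'(u)u\le qf(u)-(\tfrac q2-1)\|\nabla u\|_2^2+C.$$

Thus there is $R_1$ such that $f'(u)u\le-(\gamma+1)$ whenever $f(u)\le\gamma+1$ and $\|\nabla u\|_2\ge R_1$. For such $u$, the function $t\mapsto f(e^tu)$ decreases on $[0,1]$, and $eu\in B$. If a path reaches the sphere $\|\nabla u\|_2=R_1$, we stop it at the first such point and continue along the ray. All paths then satisfy $\|\nabla u\|_2\le eR_1$.

We next remove changes of sign. We have $f(u)=f(u\vee0)+f(u\wedge0)$, so at the end of a path one of these two parts lies in $B$. Before the first time at which either part lies in $B$, both have nonnegative energy, and hence both have energy at most $f(u)$. We retain the part that reaches $B$ first and stop it at that time. After passing to a subsequence, and replacing $g(s,t)$ by $-g(s,-t)$ if necessary, we may assume that all paths are nonnegative.

The third step gives a pointwise bound. Set $\kappa(t)=2a(t+|t|^{\rho-1}t)$, so that $g+\kappa$ is increasing in $t$. Let $w=T_0u\in X$ solve

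$$-\Delta w+\kappa(w)=g(u)+\kappa(u).$$

The point $T_0u$ minimizes a strictly convex majorant of $f$ that agrees with $f$ at $u$. Hence $f(T_0u)<f(u)$ unless $T_0u=u$, and consequently $T_0B\subset B$. The map $T_0$ fixes $0$, and it is continuous on $X$ because $\kappa$ is increasing and $\rho$ is subcritical. For $u\ge0$, the maximum principle gives

$$0\le T_0u\le C(-\Delta)^{-1}(1+u^\rho).$$

The operator $(-\Delta)^{-1}$ maps $L^\alpha$ into $L^\beta$ when $1/\alpha-1/\beta<2/d$. Our paths are bounded in $L^{\rho+1}$, and $(\rho-1)/(\rho+1)<2/d$. Each application of $T_0$ therefore reduces the reciprocal of the integrability exponent by a fixed amount, until the exponent is infinite. After a fixed number of applications, all paths satisfy $0\le u\le R$ for a single constant $R$.

Let $\Lambda$ be a Lipschitz constant for $g$ on $[-3R,3R]$, and redefine $g$ outside this interval so that (2.1) holds. Lemma 2.2 with $U=R$ gives a monotone arc $\mathcal A$ starting at $0$ on which $f\le\gamma$. Its upper end $b$ is an $L^2$ limit of points $b_j\in B$. Hence $f(b)\le0$, and $b\ne0$ because $\int h(b_j)\ge r_0^2/2$.

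Lemma 3.1 shows that $0\le S_tu\le eR$ for $u\in\mathcal A$ and $t\le\tau$, so the change in $g$ has no effect on these orbits. Strict decrease of the energy gives $S_\tau b\in B$. Thus $S_\tau\mathcal A$ is the required path, and its length is at most $C_d\Lambda^{(d+2)/4}R\,|\mathcal D|$. ■

## 5 Length Analysis: Arbitrary Endpoints

If the endpoints are not ordered, a path may have to alternate between increasing and decreasing motion. We first bound the number of alternations when the energy takes finitely many values. Lokshtanov and Mouawad [15] used a related descent argument for the reconfiguration of independent sets in bipartite graphs.

**Lemma 5.1** *Let $F$ be submodular on a finite sublattice of $L^2(\mathcal D)$, and assume that $F$ takes at most $J$ values. If two points are joined by a $\delta$-chain of height at most $c$, then they are joined by such a chain that consists of at most $2J$ monotone pieces.*

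**Proof.** All chains in this proof are $\delta$-chains of height at most $c$. Let $z_0,z_1,\dots$ be a chain with $z_0=x$. We claim that either a monotone chain leads from $x$ to a point with a smaller value of $F$, or

$$F(x)\le F(z_i\vee x)\le F(z_i),\qquad F(x)\le F(z_i\wedge x)\le F(z_i)\tag{5.1}$$

holds for all $i$.

By submodularity, the two lower bounds in (5.1) imply the two upper bounds. Suppose that a lower bound first fails at index $j$, say $F(z_j\vee x)<F(x)$. The points $z_i\vee x$ with $i\le j$ then form a chain, and Lemma 2.1 makes this chain increasing without raising its final value. If the other lower bound fails, we use Lemma 2.1 with the order reversed. This proves the claim.

Let $\mathcal C$ be the set of points joined by chains to the two given points. The claim shows that each point of $\mathcal C$ is joined to a minimizer of $F$ on $\mathcal C$ by at most $J-1$ monotone chains.

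It remains to join two minimizers $x$ and $y$. Inequalities (5.1) hold for a chain from $x$ to $y$. Hence the points $z_i\vee x$ form a chain from $x$ to $w=x\vee y$, and $w$ is also a minimizer. Now apply (5.1) at $w$ to the reversed chain. The points $(z_i\vee x)\wedge w$ form a chain from $x$ to $w$ that stays between $x$ and $w$, and Lemma 2.1 makes it increasing with the same ends. In the same way, an increasing chain joins $y$ to $w$. ■

To use this lemma we need a finite approximation of $f$ that remains submodular. We obtain it from Toland's dual functional [18], which requires no regularity of $\mathcal D$. The assumptions below normalize the size of the domain and of the data.

**Theorem 5.2** *Assume* (2.1) *with $\mathcal D\subset(0,1)^d$, $\Lambda\ge1$, and $|g(s,0)|\le\Lambda$. Let $u_a,u_b\in X$ both satisfy $|u|\le1$ and $\|\nabla u\|_2^2\le\Lambda$, and define $\gamma$ by* (1.1) *with paths that satisfy $|u|\le1$. For $0<\varepsilon\le1$ there is a piecewise linear path in $X$ from $u_a$ to $u_b$, of height at most $\gamma+\varepsilon$, whose length and number of breakpoints are at most*

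$$C_d\,(\Lambda/\varepsilon)^{3d+4}.$$

**Proof.** Write $f(u)=\frac12\|u\|^2-\int H(u)$, and for $w\in L^2$ define

$$Q(u,w)=\tfrac12\|u\|^2-\int\big(H(w)+G(w)(u-w)\big).$$

This function is convex in $u$, and

$$f(u)\le Q(u,w)\le f(u)+\Lambda\|u-w\|_2^2.\tag{5.2}$$

Its minimizer over $u\in X$ is $Tw=(\Lambda-\Delta)^{-1}G(w)$, and the minimum is

$$F(w)=\int\big(wG(w)-H(w)\big)-\tfrac12\int G(w)\,(\Lambda-\Delta)^{-1}G(w).$$

We have $\|Tw-Tw'\|\le2\Lambda^{1/2}\|w-w'\|_2$. If $|w|\le1$, then $|G(w)|\le3\Lambda$, so $|F(w)|\le C\Lambda$ and $\|Tw\|\le3\Lambda^{1/2}$.

The segment from $u_a$ to $u_b$ shows that $\gamma\le C\Lambda$. Choose an admissible path of height at most $\gamma+\varepsilon/4$. On this path $\|\nabla u\|_2^2\le C\Lambda$.

Divide the unit cube into cubes of side $1/n$. Let $\mathcal L$ be the lattice of functions on $\mathcal D$ that are constant on each cube, with values in $n^{-1}\mathbb{Z}\cap[-1,1]$. Given a point $u$ of the path, extend it by zero, average it on each cube, and round the averages. By the Poincaré inequality, the resulting $w\in\mathcal L$ satisfies $\|u-w\|_2\le C\Lambda^{1/2}/n$.

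Define $\sigma>0$ by $\Lambda\sigma^2=\varepsilon/12$, and choose $n\le C\Lambda/\varepsilon$ so that this error is at most $\sigma$. Sampling the path finely and using (5.2), we obtain a $3\sigma$-chain in $\mathcal L$ on which

$$F\le\gamma+\varepsilon/4+\Lambda\sigma^2.$$

Its ends are within $L^2$ distance $\sigma$ of $u_a$ and $u_b$.

We now round the values of $F$. For each cube that meets $\mathcal D$ and each integer $j$ with $-n<j\le n$, introduce a binary variable $\xi_\alpha$ that equals $1$ when $w\ge j/n$ on that cube. There are $n_0\le2n^{d+1}$ variables, and this encoding respects $\vee$ and $\wedge$. Since $G$ is increasing,

$$G(w)=G(-1)+\sum_\alpha\xi_\alpha G_\alpha$$

with fixed functions $G_\alpha\ge0$. The first integral in $F$ is affine in $\xi$, and $(\Lambda-\Delta)^{-1}$ preserves positivity. Hence

$$F(w)=F(-1)+\sum_\alpha b_\alpha\xi_\alpha-\sum_{\alpha<\beta}c_{\alpha\beta}\xi_\alpha\xi_\beta,\qquad c_{\alpha\beta}\ge0.$$

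Round each $b_\alpha$ and $c_{\alpha\beta}$ down to a multiple of $\varepsilon/(8n_0^2)$. The resulting function $\tilde F$ is submodular because the rounded $c_{\alpha\beta}$ are nonnegative. It satisfies $|\tilde F-F|\le\varepsilon/8$ and takes at most $J=C\Lambda n_0^2/\varepsilon$ values.

Apply Lemma 5.1 to $\tilde F$. A monotone chain in $\mathcal L$ without repetitions has at most $n_0$ steps. We therefore obtain a $3\sigma$-chain $w_0,\dots,w_m$ with the same ends as before and

$$m\le2Jn_0\le C_d(\Lambda/\varepsilon)^{3d+4},\qquad F(w_k)\le\gamma+\varepsilon/2+\Lambda\sigma^2.$$

Consider the piecewise linear path through $u_a,Tw_0,\dots,Tw_m,u_b$. By (5.2), $f(Tw_k)\le F(w_k)$. Each interior segment has length at most $6\Lambda^{1/2}\sigma\le2$, and (2.3) bounds its height by

$$\gamma+\varepsilon/2+\tfrac{11}{2}\Lambda\sigma^2\le\gamma+\varepsilon.$$

On the first segment, convexity gives $f\le Q(\cdot,w_0)\le Q(u_a,w_0)\le\gamma+\Lambda\sigma^2$, and the length is at most $C\Lambda^{1/2}$. The last segment is treated in the same way. ■

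If $t\,g(s,t)\le0$ for $|t|\ge1$, then truncation at $\pm1$ does not increase $f$, and $\gamma$ is the level over all paths in $X$. We do not claim that the exponent $3d+4$ is sharp. We also leave open whether an exactly optimal path always exists for unordered endpoints.

## 6 The Elastic String Algorithm

Theorem 3.2 gives a value of $L$ that can be fixed before the mesh is chosen. Let $V\subset X$ be any finite-dimensional subspace, and let $P$ be the orthogonal projection onto $V$ in the norm $\|\cdot\|$. The elastic string problem with uniform steps is

$$\nu=\min\Big\{\max_{0\le k\le m+1}f(x_k):\ x_k\in V,\ \ \|x_{k+1}-x_k\|\le\frac L{m+1},\ \ 0\le k\le m\Big\},\tag{6.1}$$

where $x_0=Pu_a$ and $x_{m+1}=Pu_b$. We measure the accuracy of $V$ by

$$\eta=\sup_{\|\phi\|_2\le1}\|(I-P)(\Lambda-\Delta)^{-1}\phi\|,\qquad e_V=\tfrac12\eta^2\big(\|G(u_a)\|_2^2+\|G(u_b)\|_2^2\big).$$

**Theorem 6.1** *Assume* (2.1)*, and let $u_a\le u_b$ be solutions that satisfy* (2.6)*. If $L\ge L_*$ and $\max\{f(u_a),f(u_b)\}+e_V<\gamma$, then*

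$$\gamma-\frac{L^2}{8(m+1)^2}\ \le\ \nu\ \le\ \gamma+e_V .$$

**Proof.** Let $u\in[u_a,u_b]$, $r=u-Pu$, and $0\le\theta\le1$. Since $r$ is orthogonal to $V$, we have $\int G(u)r\le\eta\|G(u)\|_2\|r\|$. Convexity of $H$ then gives

$$f(u-\theta r)\le f(u)-(\theta-\tfrac12\theta^2)\|r\|^2+\theta\eta\|G(u)\|_2\|r\|\le f(u)+\tfrac12\eta^2\|G(u)\|_2^2.$$

Since $G(u_a)\le G(u)\le G(u_b)$, we obtain

$$f(u-\theta r)\le f(u)+e_V.\tag{6.2}$$

Divide the path of Theorem 3.2 into $m+1$ pieces of equal length, and project the division points onto $V$. The projected points are feasible for (6.1), and (6.2) gives the upper bound.

Conversely, let $x_0,\dots,x_{m+1}$ solve (6.1). By (2.6), the piecewise linear path through $u_a,x_0,\dots,x_{m+1},u_b$ has height at least $\gamma$. Its first and last segments stay below $\gamma$ by (6.2). On the other segments, (2.3) gives $f\le\nu+L^2/(8(m+1)^2)$. This proves the lower bound. ■

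Thus, with $L=L_*$, the error due to the string is at most $\varepsilon$ once $m+1\ge L_*/\sqrt{8\varepsilon}$, regardless of the dimension of $V$. The discretization does not have to satisfy a maximum principle, because monotonicity is used only in the continuous problem.

## 7 Mountain Passes for Systems

We now let $u$ take values in $\mathbb{R}^2$, with $g=\nabla_uh$. Properties (2.3) and (2.4) remain valid, but (2.2) does not. We show that the length bounds then fail by an exponential factor.

The construction places a repeated folding inside a one-dimensional variational problem. It was suggested by Nesterov's Chebyshev–Rosenbrock function [12].

**Theorem 7.1** *There is a constant $\Lambda$ with the following property. For each integer $N\ge1$ there is a two-component functional of the form* (1.2) *on an interval of length $2N+\pi$ that satisfies* (2.1) *and has global minimizers $u_a,u_b$ with $\gamma>\min f$, such that every path from $u_a$ to $u_b$ of height at most $\gamma+10^{-4}$ has length at least $2^N$. If the path is piecewise linear, it has at least $2^N$ segments.*

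**Proof.** Choose smooth functions $\beta,\psi,\omega$, bounded together with all their derivatives, as follows.

- The function $\beta\ge0$ has period $1$, vanishes near the integers, and has integral $1$ over a period.
- We have $|\psi|\le1$, with $\psi(z)=-1$ for $|z|\le\frac14$ and $\psi(z)=1$ for $|z|\ge\frac12$.
- We have $|\omega'|\le1$, with $\omega(y)=y$ for $|y|\le2$.

For $0\le i\le N$, let $(z,y)$ denote $(u_1,u_2)$ if $i$ is even and $(u_2,u_1)$ if $i$ is odd. For $i<N$ define

$$\Theta(s,u)=\begin{cases}\beta(s)\,\omega(y)\,\psi(z),&2i\le s\le2i+1,\\-2\beta(s)\,z^2,&2i+1\le s\le2i+2.\end{cases}$$

With $W(t)=\cos^2(\pi t/2)$, $\mu=10^{-4}$, and $\mathcal D=(-\pi/2,\,2N+\pi/2)$, set

$$\begin{aligned}f(u)={}&\int_{-\pi/2}^0\Big(\tfrac12|u'|^2-\tfrac12u_1^2+\mu\cos^2\!s\ W(u_1/\cos s)\Big)ds\\&+\int_0^{2N}\tfrac12|u'-\nabla_u\Theta(s,u)|^2\,ds+\int_{2N}^{2N+\pi/2}\tfrac12\big(|u'|^2-|u|^2\big)ds.\end{aligned}$$

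Since $\Theta$ vanishes near the integers, the middle integral equals

$$\int_0^{2N}\big(\tfrac12|u'|^2+\tfrac12|\nabla_u\Theta|^2+\partial_s\Theta\big)ds.$$

Thus $f$ has the form (1.2) up to an additive constant, and (2.1) holds with $\Lambda$ independent of $N$. A function that vanishes at one end of an interval of length $\pi/2$ satisfies $\int|u'|^2\ge\int|u|^2$ on that interval. Hence all three integrals in $f$ are nonnegative.

For $-1\le a\le1$, define $u^a$ to be $(a\cos s,0)$ on $[-\pi/2,0]$, the solution of $u'=\nabla_u\Theta(s,u)$ on $[0,2N]$, and $u^a(2N)\cos(s-2N)$ on the last interval. Then $f(u^a)=\frac\pi4\mu W(a)$. Hence $u_a=u^{-1}$ and $u_b=u^{1}$ are global minimizers with value $0$, and $\gamma\le\mu$.

Every path between them contains a point with $u_1(0)=0$. At such a point $\int_{-\pi/2}^0|u_1'|^2\ge4\int_{-\pi/2}^0u_1^2$. Therefore

$$\gamma\ge\tfrac\pi4\min_{t\in\mathbb{R}}\{\tfrac32t^2+\mu W(t)\}>0.$$

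Now suppose that $f(u)\le2\mu$ and $|u_1(0)|\le1$. The residual $u'-\nabla_u\Theta$ has $L^1$ norm at most $1/50$ on every unit interval in $[0,2N]$. Let $(z_i,y_i)$ be the value of $(z,y)$ at $s=2i$. We claim that

$$|z_i|\le2,\qquad|y_i|\le\tfrac1{10},\qquad0\le i\le N.\tag{7.1}$$

For $i=0$ this follows from $|u_2(0)|\le(\pi/2)^{1/2}/50$. Assume that (7.1) holds for some $i<N$. On $[2i,2i+1]$ the equations, apart from the residual, are

$$z'=\beta\,\omega(y)\,\psi'(z),\qquad y'=\beta\,\omega'(y)\,\psi(z).$$

The drift of $z$ vanishes for $|z|\ge\frac12$, so on this interval $|z|\le2.02$ and $|y|\le1.12$. On the next interval, $z$ is multiplied by $e^{-4}$ and $y$ is unchanged, in each case up to an error of $0.02$. The two components then exchange roles. Thus $|y_{i+1}|\le2.02e^{-4}+0.02<0.1$ and $|z_{i+1}|\le1.14$, which proves (7.1).

If $|z_i|\ge\frac34$, then $\psi(z)=1$ throughout $[2i,2i+1]$. If $z_i=0$, then $\psi(z)=-1$ throughout this interval. Since $\omega'(y)=1$ there, the same estimates show that

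$$|z_i|\ge\tfrac34\ \Longrightarrow\ z_{i+1}\ge\tfrac34,\qquad\quad z_i=0\ \Longrightarrow\ z_{i+1}\le-\tfrac34.\tag{7.2}$$

Consider a path of height at most $\gamma+10^{-4}\le2\mu$, and restrict it to a part on which $z_0$ runs from $-1$ to $1$ within $[-1,1]$. Say that $z_i$ alternates $r$ times if there are parameters $t_0<\dots<t_r$ at which $|z_i|\ge\frac34$ with alternating signs. In this case, (7.2) shows that $z_{i+1}\ge\frac34$ at each $t_j$, and that $z_{i+1}\le-\frac34$ at a zero of $z_i$ between each consecutive pair. Hence $z_{i+1}$ alternates $2r$ times. Since $z_0$ alternates once, $z_N$ alternates $2^N$ times.

Finally, $z_N$ is a linear functional of $u$ with $|z_N|\le(\pi/2)^{1/2}\|u\|$. Its total variation along the path is at least $\frac32\,2^N$, so the length is at least $2^N$. It is monotone on each line segment, so a piecewise linear path needs at least $2^N$ segments. ■

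The functions $u^a$ are bounded uniformly in $N$. If we map $\mathcal D$ onto the unit interval and divide $u$ by a constant, the example satisfies the normalizations of Theorem 5.2 with $\Lambda$ of order $N^2$, and energies are multiplied by a factor of order $N$. For large $N$, accuracy $\varepsilon=1$ then requires at least $2^{c\sqrt\Lambda}$ breakpoints. For every scalar problem with the same normalizations, Theorem 5.2 shows that $C\Lambda^7$ breakpoints suffice.

## References

[1] A. Ambrosetti and P. H. Rabinowitz, *Dual variational methods in critical point theory and applications*, J. Funct. Anal., 14 (1973), pp. 349–381.

[2] V. Barutello and S. Terracini, *A bisection algorithm for the numerical mountain pass*, NoDEA Nonlinear Differential Equations Appl., 14 (2007), pp. 527–539.

[3] D. Bienstock and P. Seymour, *Monotonicity in graph searching*, J. Algorithms, 12 (1991), pp. 239–245.

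[4] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[5] G. R. Chambers and Y. Liokumovich, *Existence of minimal hypersurfaces in complete manifolds of finite volume*, Invent. Math., 219 (2020), pp. 179–217.

[6] O. Chodosh, Y. Liokumovich, and L. Spolaor, *Singular behavior and generic regularity of min-max minimal hypersurfaces*, Ars Inveniendi Analytica, (2022).

[7] Y. S. Choi and P. J. McKenna, *A mountain pass method for the numerical solution of semilinear elliptic problems*, Nonlinear Anal., 20 (1993), pp. 417–437.

[8] D. D'Acunto and K. Kurdyka, *Bounds for gradient trajectories and geodesic diameter of real algebraic sets*, Bull. London Math. Soc., 38 (2006), pp. 951–965.

[9] E. N. Dancer and P. Hess, *Stability of fixed points for order-preserving discrete-time dynamical systems*, J. Reine Angew. Math., 419 (1991), pp. 125–139.

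[10] A. Dey, *The Allen–Cahn equation on the complete Riemannian manifolds of finite volume*, preprint, 2021.

[11] W. E, W. Ren, and E. Vanden-Eijnden, *String method for the study of rare events*, Phys. Rev. B, 66 (2002), 052301.

[12] F. Jarre, *On Nesterov's smooth Chebyshev–Rosenbrock function*, Optim. Methods Softw., 28 (2013), pp. 478–484.

[13] A. B. Kolton, A. Rosso, T. Giamarchi, and W. Krauth, *Creep dynamics of elastic manifolds via exact transition pathways*, Phys. Rev. B, 79 (2009), 184207.

[14] A. S. Lewis and C. H. J. Pang, *Level set methods for finding critical points of mountain pass type*, Nonlinear Anal., 74 (2011), pp. 4058–4082.

[15] D. Lokshtanov and A. E. Mouawad, *The complexity of independent set reconfiguration on bipartite graphs*, ACM Trans. Algorithms, 15 (2019), Article 7.

[16] J. J. Moré and T. S. Munson, *Computing mountain passes*, Preprint ANL/MCS-P957-0502, Argonne National Laboratory, 2002.

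[17] B. Mramor and B. Rink, *Ghost circles in lattice Aubry–Mather theory*, J. Differential Equations, 252 (2012), pp. 3163–3208.

[18] J. F. Toland, *A duality principle for non-convex optimisation and the calculus of variations*, Arch. Rational Mech. Anal., 71 (1979), pp. 41–61.
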